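\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}

\title{Identifiability of RBF-Periodic Gaussian Process Regression Models\\ on All Large Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trends and seasonal effects in Gaussian process regression are commonly described by a sum of radial basis function (RBF) and periodic kernels. \citet{kl} studied the identifiability of one RBF plus one periodic kernel when the period and the noise variance are known and two observations lie an exact multiple of the period apart. We remove these restrictions for large designs. Every design whose size exceeds a bound depending only on the number of kernels determines the noise variance and all RBF components, even if the periods are unknown. For such designs we obtain necessary and sufficient conditions for identifiability. With one periodic kernel of known period, the design must meet two residue classes modulo that period. If the period is unknown, it must meet three classes modulo every positive number. We also treat several unknown periods. The bounds are explicit but very large. Finally, we show that the condition of Kim and Lee is sufficient for six or more points, and that it is insufficient for three, four or five.
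\end{abstract}

\noindent\textbf{Keywords:} Aliasing, Fewnomials, Gaussian process, Identifiability, Periodic kernel.

\section{Introduction}

In Gaussian process regression (GPR) for time series, the covariance kernel is often a sum in which each term has its own meaning. RBF kernels stand for trends on different time scales, and periodic kernels stand for seasonal effects \citep{rw,gelman}. The fitted terms can be interpreted only if the distribution of the observations determines them. Since the observations are made at finitely many points, often not chosen by the analyst, one would like to know which designs have this property.

\citet{kl} raised this question for the sum of one RBF kernel and one periodic kernel, with known period $p$ and known noise variance. Their condition asks for two design points whose distance is a positive multiple of $p$, and two whose distance is not a multiple of $p$. The first requirement allows the periodic term to be removed by subtraction. It fails for almost every design, and for equally spaced observations whose spacing is incommensurable with $p$.

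We prove that this requirement can be dropped for all sufficiently large designs. More generally, for a sum of at most $m$ RBF and periodic kernels with unknown periods and noise variance, every design with at least $2^{Cm^5}$ points separates noise, trend and seasonality, where $C$ is an absolute constant. There is no assumption on the position of the points or the size of the parameters. From this we derive exact criteria for identifiability, as well as sufficient conditions for several unknown periods. We also show that the theorem of Kim and Lee, which is stated for all sample sizes, has exceptions with up to five points and none with more.

Most other work concerns a process observed on a whole domain and uses equivalence of Gaussian measures. In that setting \citet{ql} treat kernels that are holomorphic near zero, including combinations of RBF and periodic kernels, while \citet{chen} and \citet{cas} treat Mat\'ern mixtures and related models. These results do not say whether a given finite design suffices. For analytic models with $d$ parameters, \citet{sontag} showed that $2d+1$ generic measurements suffice, and \citet{alberti} extend this principle. Such theorems leave an unspecified null set of exceptional designs, which could contain every regular grid. For sums of RBF kernels alone, the classical bound on the zeros of an exponential sum \citep{ks} applies to every design. It has no analogue once a periodic kernel is added, because the difference of two covariance functions can then have infinitely many zeros (Section~\ref{sec:lags}).

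Our proof uses the structure of the whole covariance matrix. Following \citet{mackay}, we view a periodic kernel as an RBF kernel on a circle. We then show that a linear relation between such kernel matrices must be trivial on a fixed proportion of the design. The argument combines Wronskians, used as for unit equations in function fields \citep{bm}, with the fewnomial bound of \citet{kh} and the counting method of \citet{warren} and \citet{km}. In a related spirit, \citet{ar} use the transcendence of the exponential function to prove that a Gaussian mixture has finitely many modes.

Section~\ref{sec:main} introduces the model and states the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:ex} gives non-identifiable examples. Section~\ref{sec:disc} discusses extensions and limitations.

\section{Identifiability of the RBF-Periodic Mixed Kernel Model}\label{sec:main}

\subsection{Notation}

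A design is a set $X=\{x_1,\dots,x_n\}$ of $n$ distinct real numbers. We observe
\[
y_i=f(x_i)+\epsilon_i,\qquad f\sim GP(0,K_\theta),\qquad \epsilon_i\stackrel{iid}{\sim}N(0,\sigma_0^2),
\]
with the errors independent of $f$. As functions of the lag $t$, the two basic kernels are
\[
K_{RBF}(t;\alpha)=e^{-\alpha t^2},\qquad
K_{period}(t;\beta,\omega)=e^{-\beta|1-e^{\ii\omega t}|^2}=e^{-4\beta\sin^2(\omega t/2)}.
\]
The period is $p=2\pi/\omega$. In the notation of \citet{kl}, $\alpha=1/l^2$ and $\beta=1/(2s^2)$. The mixed kernel is
\[
K_\theta(t)=\sum_{i=1}^r a_iK_{RBF}(t;\alpha_i)+\sum_{j=1}^k b_jK_{period}(t;\beta_j,\omega_j).
\]
All kernel parameters are positive, the $\alpha_i$ are distinct, and the pairs $(\beta_j,\omega_j)$ are distinct. The parameter $\theta$ consists of $\sigma_0^2\ge0$ and the unordered components. We write $\Theta_m$ for the set of all $\theta$ with $r+k\le m$, so that $r$ and $k$ may vary within $\Theta_m$.

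The observations have covariance matrix $G(\theta)=\sigma_0^2I+[K_\theta(x_i-x_j)]$. A model is \emph{identifiable} if $G$ is injective on its parameter set.

Let $n_p(X)$ be the number of residue classes modulo $p$ that meet $X$, and put
\[
\rho(X)=\min_{p>0}n_p(X).
\]
Thus $\rho(X)=1$ exactly when $X$ lies in an arithmetic progression. For almost every design with $n\ge2$ we have $\rho(X)=n-1$. Our thresholds are
\[
M(D)=2^{5D^5},\qquad N_m=M(4m)\quad(m\ge1).
\]

\subsection{Identifiability on finite designs}

\begin{theorem}[Separation of noise, trend and seasonality]\label{thm:sep}
Let $X$ be any design with $n>2N_m$. If $\theta,\theta'\in\Theta_m$ and $G(\theta)=G(\theta')$, then $\theta$ and $\theta'$ have the same noise variance and the same RBF components. Consequently, their periodic parts have the same kernel matrix on $X$.
\end{theorem}

On a large design, therefore, any ambiguity lies within the periodic part. This leads to exact criteria.

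\begin{theorem}[Exact criteria for one period]\label{thm:exact}
Fix $r\ge0$ and $k\ge1$, and let $n>2N_{r+k}$. The noise variance may be known or unknown.
\begin{enumerate}
\item[(a)] Suppose that all $k$ periodic kernels have the same known period $p$. The model is identifiable if and only if $\cos(2\pi(x-x')/p)$ takes at least $2k$ values for $x,x'\in X$. For $k=1$ this means $n_p(X)\ge2$.
\item[(b)] Suppose that $k=1$ and the period is unknown. The model is identifiable if and only if $\rho(X)\ge3$.
\end{enumerate}
\end{theorem}

The model of Kim and Lee is the case $r=k=1$ of (a). On large designs their second requirement alone is necessary and sufficient.

\begin{theorem}[Several unknown periods]\label{thm:many}
Let $m\ge1$.
\begin{enumerate}
\item[(a)] The model $\Theta_m$ is identifiable if $\rho(X)\ge N_m^2$. It is not identifiable if $1+\binom{\rho(X)}2<2m$.
\item[(b)] Let $n_0=N_m^{4m}$ and $X\supset\{1,\dots,n_0\}$. Let $\theta,\theta'\in\Theta_m$ have all their periods at least $2$. Suppose that $j/p\notin\Z$ for every period $p$ of $\theta$ and every integer $1\le j<n_0$. Then $G(\theta)=G(\theta')$ implies $\theta=\theta'$.
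\end{enumerate}
\end{theorem}

By (a), a sequence of designs eventually identifies each $\Theta_m$ if and only if $\rho$ tends to infinity along it. Part (b) covers regular grids, for which $\rho=1$, under the usual Nyquist restriction on the periods.

\begin{theorem}[The sharp sample size under the Kim--Lee condition]\label{thm:six}
Let $r=k=1$, with $p$ and $\sigma_0^2$ known. Suppose that $X$ contains two distinct points that are congruent modulo $p$, and that $n_p(X)\ge2$. If $n\ge6$, the model is identifiable. For each $n\in\{3,4,5\}$ there is a design satisfying these assumptions on which it is not. If $\sigma_0^2$ is unknown, $n\ge8$ suffices.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:sep}}

We derive the theorem from a statement about Gaussian kernels with arbitrary feature maps.

\begin{proposition}\label{prop}
Let $D\ge4$ be an integer and let $X$ be any finite set with $|X|>M(D)$. For $\lambda=1,\dots,R$ let $\Phi_\lambda:X\to\R^{d_\lambda}$, where $d_\lambda\ge1$ and $\sum d_\lambda\le D$, and put
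\[
K_\lambda(x,x')=\exp(-\|\Phi_\lambda(x)-\Phi_\lambda(x')\|^2).
\]
Suppose that real numbers $c_\lambda$ satisfy $\sum_\lambda c_\lambda K_\lambda(x,x')=0$ for all $x\ne x'$ in $X$. Then there is $Y\subset X$ with $|Y|\ge|X|/M(D)$ such that, when the kernels are grouped by their restrictions to $Y\times Y$, the coefficients in each group sum to zero. In particular, $\sum_\lambda c_\lambda=0$.
\end{proposition}

The main step is Lemma~\ref{lem:unit}, which confines the solutions of an exponential matrix equation to boundedly many hyperplanes. Lemma~\ref{lem:wr} will show that certain solutions are isolated, and Lemma~\ref{lem:count} will count them. Throughout, $D\ge4$ is an integer and hyperplanes are affine. We use three known facts.

\begin{enumerate}
\item[(F1)] A subset of $\C^d$ defined by any family of polynomials of degree at most $\delta\ge1$ has at most $\delta^d$ irreducible components. This is a form of B\'ezout's inequality \citep{heintz}.
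\item[(F2)] Consider finitely many functions on $\R^e$, each a polynomial of degree at most $2$ in the coordinates and in the same $w$ exponentials of real linear forms. Their common zero set has at most $2^{w(w-1)/2}4^e(4e-1)^w$ connected components. This is Khovanskii's bound for Pfaffian functions of order $w$ and degree $(1,2)$; see \citet[Corollary 3.3]{gv}.
\item[(F3)] Through a non-isolated common zero of finitely many real analytic functions there passes a nonconstant real analytic curve of common zeros. This follows from the curve selection lemma for semianalytic sets \citep{loj}.
\end{enumerate}

A finite family of functions is \emph{minimally dependent} if it is linearly dependent and no proper subfamily is.

\begin{lemma}\label{lem:wr}
Let $1\le d\le D$, and let $C$ be an index set with $2\le|C|\le D+1$. For $\kappa\in C$ let $U_\kappa:I\to\R\setminus\{0\}$ and $w_\kappa:I\to\R^d$ be analytic on an open interval $I$, and put
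\[
e_\kappa(t,\eta)=U_\kappa(t)\exp(w_\kappa(t)^T\eta).
\]
Suppose that $w_\lambda-w_\mu$ is nonconstant for some $\lambda,\mu\in C$. Then the points $\eta\in\R^d$ for which $(e_\kappa(\cdot,\eta))_{\kappa\in C}$ is minimally dependent are covered by $D^{2D}$ hyperplanes.
\end{lemma}

\begin{proof}
Let $s=|C|$ and allow $\eta\in\C^d$. We have $\partial_t^je_\kappa=P_{j\kappa}(t,\eta)e_\kappa$, where $P_{j\kappa}$ is a polynomial in $\eta$ of degree at most $j$. Let $W$ be the determinant of $(P_{j\kappa})_{0\le j<s,\,\kappa\in C}$, and let $W_\kappa$ be the minor obtained by deleting the last row and column $\kappa$. Analytic functions are linearly dependent exactly when their Wronskian vanishes identically. So the family is dependent exactly on
\[
V=\{\eta\in\C^d:W(t,\eta)=0\text{ for all }t\in I\}.
\]
These equations have degree at most $s(s-1)/2\le D^2$. By (F1), $V$ has at most $D^{2D}$ irreducible components.

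Let $Z$ be a component containing a real point $\eta_0$ of minimal dependence. Neither $W_\lambda(\cdot,\eta_0)$ nor $W_\mu(\cdot,\eta_0)$ vanishes identically. Choose $t_0,t_1$ at which both are nonzero and such that
\[
\delta=(w_\lambda-w_\mu)(t_1)-(w_\lambda-w_\mu)(t_0)\ne0.
\]
Let $Z^\circ$ be the nonempty Zariski open subset of $Z$ on which $W_\lambda$ and $W_\mu$ are nonzero at both $t_0$ and $t_1$.

For $\eta\in Z^\circ$, take a nontrivial relation $\sum c_\kappa e_\kappa(\cdot,\eta)=0$. At $t=t_0,t_1$, the nonzero vector $(c_\kappa e_\kappa)_\kappa$ is annihilated by the first $s-1$ rows of $(P_{j\kappa})$, which have rank $s-1$. It is therefore a nonzero multiple of the vector of signed minors $(\pm W_\kappa)_\kappa$. Comparing the ratio of its entries $\lambda$ and $\mu$ at the two times gives
\[
\exp(\delta^T\eta)=\frac{U_\lambda(t_0)U_\mu(t_1)}{U_\lambda(t_1)U_\mu(t_0)}\cdot
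\frac{W_\lambda(t_1,\eta)W_\mu(t_0,\eta)}{W_\mu(t_1,\eta)W_\lambda(t_0,\eta)},\qquad \eta\in Z^\circ.
\]
Thus $\eta\mapsto(\delta^T\eta,\exp(\delta^T\eta))$ is a regular map on $Z^\circ$. Its image is an irreducible constructible subset of the graph of $\exp$. If the image were not a point, it would contain all but finitely many points of an algebraic curve, which is impossible because $\exp$ is transcendental. Hence $\delta^T\eta$ is constant on $Z^\circ$, and so on $Z$. The real points of $Z$ therefore lie in a real hyperplane.
\end{proof}

The next lemma is an instance of the counting method of \citet{warren} and \citet{km}.

\begin{lemma}\label{lem:count}
Let $1\le e\le2D$. Let each of $f_1,\dots,f_q:\R^e\to\R$ be a polynomial of degree at most $2$ in the coordinates and in at most $D$ exponentials of linear forms, which may differ between the functions. The number of points that are isolated in $\{f_j=0,\ j\in J\}$ for some $J\subset\{1,\dots,q\}$ is at most
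\[
(2q)^{2D}\,2^{2D^4}4^{2D}(8D)^{2D^2}.
\]
\end{lemma}

\begin{proof}
Take finitely many such points $z$, with index sets $J(z)$. Choose disjoint closed balls $B_z$ centred at them so that $z$ is the only common zero in $B_z$ of the $f_j$, $j\in J(z)$. For all sufficiently small $\varepsilon_1,\dots,\varepsilon_q>0$, each compact set
\[
E_z=\{y\in B_z:|f_j(y)|\le\varepsilon_j\text{ for }j\in J(z)\}
\]
lies in the interior of $B_z$. The image of a smooth map $\R^e\to\R^{e+1}$ has measure zero. We may therefore also require that no point of $\R^e$ satisfies more than $e$ of the equalities $|f_j|=\varepsilon_j$.

Choose $y\in E_z$ for which $J=\{j\in J(z):|f_j(y)|=\varepsilon_j\}$ is as large as possible. Let $\Gamma$ be the connected component of $\{f_j=f_j(y),\ j\in J\}$ containing $y$. The set $\Gamma\cap E_z$ is closed in $\Gamma$. It is also open in $\Gamma$, since by maximality the remaining inequalities are strict at each of its points. Hence $\Gamma\subset E_z$. In particular $J\neq\emptyset$, and different points $z$ give different sets $\Gamma$.

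There are at most $(2q)^e$ systems $f_j=\pm\varepsilon_j$, $j\in J$, with $1\le|J|\le e$. Each involves at most $2D^2$ exponentials, so (F2) gives the bound.
\end{proof}

\begin{lemma}\label{lem:unit}
Let $1\le d,d',R\le D$, and let $Q_1,\dots,Q_R$ be nonzero real $d\times d'$ matrices. Suppose that finite families of points $\xi_i\in\R^d$, $\eta_j\in\R^{d'}$ and real numbers $u_{\lambda i},v_{\lambda j}$ satisfy
\[
\sum_{\lambda=1}^R u_{\lambda i}v_{\lambda j}\exp(\xi_i^TQ_\lambda\eta_j)=1\qquad\text{for all }i,j.
\]
Then either all the $\xi_i$ or all the $\eta_j$ are covered by $L=2^{4D^4}$ hyperplanes.
\end{lemma}

\begin{proof}
Put $h=2^{D+1}D^{2D+1}$ and $q=Dh+1$. Since $\log_2D\le D/2$, we have $q\le2^{2D^2}$. Take a maximal subset of the points $\eta_j$ in which any $d'+1$ or fewer points are affinely independent. If it has fewer than $q$ points, every $\eta_j$ lies in the affine hull of at most $d'$ of them, and $q^D\le L$ hyperplanes suffice. We may thus assume, after relabelling, that no hyperplane contains more than $D$ of $\eta_1,\dots,\eta_q$. Only these $q$ points are used below.

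\emph{Step 1: a shortest relation.} Fix $i$. Choose $S\subset\{1,\dots,R\}$ of least size for which some $U\in\R^S$ satisfies
\begin{equation}\label{eq:short}
\sum_{\lambda\in S}U_\lambda v_{\lambda j}\exp(\xi_i^TQ_\lambda\eta_j)=1
\end{equation}
for more than $|S|h$ indices $j\le q$. Such a set exists because $q>Rh$, and it is nonempty. Fix $U$ and let $J$ be the set of these indices. By minimality, no solution of the linear system \eqref{eq:short}, $j\in J$, has a zero coordinate. Every line in $\R^S$ meets a coordinate hyperplane, so $U$ is the only solution.

Let $E\ne\{0\}$ be the sum of the column spaces of the $Q_\lambda$, $\lambda\in S$, and let $\Pi$ be the orthogonal projection onto $E$. On $E\times\R^S$ define
\[
f_j(z,U')=\sum_{\lambda\in S}U'_\lambda v_{\lambda j}\exp(z^TQ_\lambda\eta_j)-1,\qquad j=1,\dots,q.
\]
These functions depend on $i$ only through $S$. The point $(\Pi\xi_i,U)$ is a common zero of the $f_j$, $j\in J$.

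\emph{Step 2: this zero is isolated.} Otherwise (F3) gives a nonconstant analytic curve $(z(t),U(t))$ of common zeros, passing through it at $t=0$. Shrink the interval so that no $U_\lambda(t)$ vanishes. By the uniqueness in Step 1, $z(t)$ is nonconstant. Put $w_\lambda(t)=Q_\lambda^Tz(t)$. Since $z(t)\in E$,
\[
S_0=\{\lambda\in S:w_\lambda\text{ is constant}\}
\]
is a proper subset of $S$. Add an index $0$ with $U_0=1$, $w_0=0$ and $v_{0j}=-1$. In the notation of Lemma~\ref{lem:wr},
\begin{equation}\label{eq:rel}
\sum_{\lambda\in S\cup\{0\}}v_{\lambda j}\,e_\lambda(\cdot,\eta_j)=0,\qquad j\in J.
\end{equation}

Call $j$ exceptional if some minimally dependent subfamily of the $e_\lambda(\cdot,\eta_j)$ has indices in both $S_0\cup\{0\}$ and $S\setminus S_0$. Lemma~\ref{lem:wr} applies to each of the at most $2^{D+1}$ possible index sets. Hence at most $2^{D+1}D^{2D}\cdot D=h$ indices are exceptional.

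Every linear relation is a sum of relations supported on minimally dependent subfamilies. So if $j\in J$ is not exceptional, the part of \eqref{eq:rel} indexed by $S_0\cup\{0\}$ vanishes by itself. At $t=0$ this gives \eqref{eq:short} with $S_0$ in place of $S$, for more than $(|S|-1)h\ge|S_0|h$ indices. This contradicts the choice of $S$.

\emph{Step 3: counting.} For each of the at most $2^D$ sets $S$, Lemma~\ref{lem:count} bounds the number of possible values of $\Pi\xi_i$. Each fibre of $\Pi$ lies in a hyperplane. The binary logarithm of the number of hyperplanes needed to cover all the $\xi_i$ is therefore at most
\[
D+2D(2D^2+1)+2D^4+4D+2D^2(3+D/2)=2D^4+5D^3+6D^2+7D\le4D^4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Let $\Phi=(\Phi_1,\dots,\Phi_R)$. For $Y\subset X$ let $W_Y$ be the span of the differences $\Phi(x)-\Phi(x')$, $x,x'\in Y$. Write $K_\lambda(x,x')=\exp(-q_\lambda(\Phi(x)-\Phi(x')))$, where $q_\lambda$ is the squared norm of block $\lambda$. By polarization, $K_\lambda=K_\mu$ on $Y\times Y$ if and only if $q_\lambda=q_\mu$ on $W_Y$.

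Suppose that $|Y|\ge2$ and that some group has a nonzero coefficient sum. Merge each group into one term and discard the terms with coefficient zero. At least two terms remain, because one term cannot vanish. Their forms differ on $W_Y$, so $\dim W_Y\ge1$. Choose affine coordinates $\xi$ on the affine hull of $\Phi(Y)$. Let $H_\lambda$ be the symmetric matrices of the remaining forms and $c'_\lambda$ their coefficients. Dividing by the first term, we get
\[
\sum_{\lambda\ne1}\frac{-c'_\lambda}{c'_1}\exp\bigl(-(\xi-\xi')^T(H_\lambda-H_1)(\xi-\xi')\bigr)=1
\]
for the coordinates $\xi,\xi'$ of any two distinct elements of $Y$.

Split $Y$ into two disjoint parts, each of size at least $|Y|/3$, and let $\xi$ range over one part and $\xi'$ over the other. Lemma~\ref{lem:unit} applies with $Q_\lambda=2(H_\lambda-H_1)$. It gives $Y'\subset Y$ with
\[
|Y'|\ge|Y|/(3L),\qquad \dim W_{Y'}<\dim W_Y.
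\]
Start from $Y=X$ and repeat this step for as long as some group has a nonzero sum. The dimension can drop at most $D$ times, and $(3L)^D\le M(D)$. So all sets that occur have at least $|X|/M(D)>1$ elements, and the last one has the required property.
\end{proof}

We now prove Theorem~\ref{thm:sep}. Write $K_\theta-K_{\theta'}=\sum_\lambda c_\lambda K_\lambda$, where $\lambda$ runs over the at most $2m$ distinct basic kernels that occur. Their feature maps are $\sqrt\alpha\,x\in\R$ and $\sqrt\beta\,e^{\ii\omega x}\in\C=\R^2$. The off-diagonal entries of $G(\theta)-G(\theta')$ vanish, so Proposition~\ref{prop} applies with $D=4m$. It gives $\sum c_\lambda=0$, and the diagonal entries then show that the noise variances agree.

The set $Y$ has at least three points. Two different RBF kernels differ on $Y\times Y$. An RBF kernel also differs there from every periodic kernel, since three distinct points on a line cannot have the same mutual distances as three points on a circle. Hence each RBF kernel is alone in its group, and its coefficient is zero. This proves Theorem~\ref{thm:sep}.\qed

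\subsection{Proof of Theorem \ref{thm:exact}}

By Theorem~\ref{thm:sep}, the model is identifiable if and only if the periodic components are determined by the kernel matrix of their sum.

(a) This matrix records the function $u\mapsto\sum_jb_je^{-\beta_ju}$ at the values of $u=2-2\cos(2\pi(x-x')/p)$. Let there be $\ell$ such values. By Rolle's theorem, a nontrivial combination of at most $2k$ distinct real exponentials has at most $2k-1$ real zeros. So $\ell\ge2k$ is sufficient. If $\ell<2k$, the parameters with $\beta_1<\dots<\beta_k$ form an open subset of $\R^{2k}$ that is mapped continuously to $\R^\ell$. By invariance of domain, this map is not injective.

(b) Let $\rho(X)\ge3$, and suppose that $(b,\beta,\omega)$ and $(b',\beta',\omega')$ give the same matrix. The diagonal gives $b=b'$. The correspondence $\sqrt\beta e^{\ii\omega x}\mapsto\sqrt{\beta'}e^{\ii\omega'x}$, $x\in X$, then preserves distances, so it extends to an isometry of the plane. There are at least three distinct points, so the isometry maps the first circle onto the second. Hence $\beta=\beta'$, and the isometry is a rotation or reflection fixing the origin. For one choice of sign, $e^{\ii(\omega\pm\omega')x}$ is therefore constant on $X$. As $\rho(X)>1$, this forces $\omega=\omega'$.

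If $\rho(X)=1$, there is a period for which the matrix does not depend on $\beta$. If $\rho(X)=2$, take $p$ with $n_p(X)=2$. Then $X$ splits into the same two classes modulo $p$ and modulo $p/2$. For both periods, the entries within a class equal $b$. The entries between classes are $be^{-\beta u}$ and $be^{-\beta'u'}$ respectively, for some fixed $u,u'>0$. Choosing $\beta u=\beta'u'$ makes the matrices equal.\qed

\subsection{Proof of Theorem \ref{thm:many}}

Put $N=N_m$ and $D=4m$. For both sufficiency statements, suppose that $G(\theta)=G(\theta')$ and $\theta\ne\theta'$. In both cases $n>2N$, so Theorem~\ref{thm:sep} gives
\begin{equation}\label{eq:per}
(K_\theta-K_{\theta'})(x-y)=\sum_{\kappa=1}^Rc_\kappa K_{period}(x-y;\beta_\kappa,\omega_\kappa)=0\qquad\text{for all }x,y\in X,
\end{equation}
where $2\le R\le2m$, all $c_\kappa\ne0$, and the pairs $(\beta_\kappa,\omega_\kappa)$ are distinct. Write $z_\kappa(x)=e^{\ii\omega_\kappa x}$. We first show that a component with many phases must be aliased with another component on a large block of the matrix.

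\begin{lemma}\label{lem:match}
Assume \eqref{eq:per}. Let $A,B\subset X$ have at least $N$ points each, and let $z_\lambda$ be injective on $A$ and on $B$. Then there are $\mu\ne\lambda$, a nonzero $\nu\in\{\omega_\lambda+\omega_\mu,\ \omega_\lambda-\omega_\mu\}$, and subsets $A'\subset A$, $B'\subset B$ with
\[
|A'|\ge5|A|/N,\qquad|B'|\ge5|B|/N,
\]
such that $e^{\ii\nu x}$ is constant on $A'\cup B'$. In particular, $z_\mu$ is injective on $A'$.
\end{lemma}

\begin{proof}
Let $\Phi=(z_1,\dots,z_R)$, with values in $\R^{2R}$, and define the spans $W_{A'}$ and $W_{B'}$ as before. Let $T_\kappa$ be $2\beta_\kappa$ times the inner product of block $\kappa$. Fix $x_0\in A'$ and $y_0\in B'$. Term $\kappa$ of \eqref{eq:per} is the product of a nowhere vanishing function of $x$, a nowhere vanishing function of $y$, and
\[
\exp T_\kappa\bigl(\Phi(x)-\Phi(x_0),\,\Phi(y)-\Phi(y_0)\bigr).
\]
Start with $A'=A$ and $B'=B$. If $T_\kappa\ne T_\lambda$ on $W_{A'}\times W_{B'}$ for all $\kappa\ne\lambda$, divide by term $\lambda$ and apply Lemma~\ref{lem:unit}. One of the two sets can then be replaced by a subset of proportion at least $1/L$ whose span has smaller dimension. This happens at most $D$ times on each side, and $L^D\le N/5$. We arrive at sets of the stated sizes and an index $\mu\ne\lambda$ with
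\begin{equation}\label{eq:bil}
\beta_\lambda\langle z_\lambda(x)-z_\lambda(x_0),z_\lambda(y)-z_\lambda(y_0)\rangle
=\beta_\mu\langle z_\mu(x)-z_\mu(x_0),z_\mu(y)-z_\mu(y_0)\rangle
\end{equation}
for all $x\in A'$ and $y\in B'$.

Each of $z_\lambda(A')$ and $z_\lambda(B')$ contains five distinct points of the unit circle. The vectors $z_\lambda(y)-z_\lambda(y_0)$ thus span $\R^2$, and \eqref{eq:bil} gives $z_\lambda=Oz_\mu+c$ on $A'$ for a real $2\times2$ matrix $O$ and a vector $c$. The matrix $O$ is invertible because $z_\lambda(A')$ is not collinear. The image of the unit circle under $z\mapsto Oz+c$ is an ellipse sharing five points with that circle, so the two coincide. Hence $c=0$ and $O$ is orthogonal. Likewise $z_\lambda=O'z_\mu$ on $B'$, with $O'$ orthogonal.

Now \eqref{eq:bil} gives $\beta_\lambda O^TO'=\beta_\mu I$. Therefore $\beta_\lambda=\beta_\mu$ and $O=O'$. Take $\nu=\omega_\lambda-\omega_\mu$ if $O$ is a rotation, and $\nu=\omega_\lambda+\omega_\mu$ if it is a reflection. Since the pairs $(\beta_\kappa,\omega_\kappa)$ are distinct, $\nu\neq0$.
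\end{proof}

(a) Let $\rho(X)\ge N^2$. Apply Lemma~\ref{lem:match} with $\lambda=1$ and with $A=B$ a set of $N^2$ points on which $z_1$ is injective. We obtain $\mu$, $\nu$ and a set $Y$ with $|Y|\ge N$, on which $e^{\ii\nu x}$ is constant while $z_1$ and $z_\mu$ are injective.

Let $\nu_*>0$ be a common integer multiple of all the nonzero numbers $\omega_\kappa\pm\omega_{\kappa'}$ that are rational multiples of $\nu$. Choose $B_0\subset X$ with $N^2$ points on which $e^{\ii\nu_*x}$ is injective. Then $e^{\ii\nu x}=z_1z_\mu^{\pm1}$ is injective on $B_0$. So for some $\lambda\in\{1,\mu\}$, the map $z_\lambda$ is injective on a subset $B\subset B_0$ with $N$ points.

Apply Lemma~\ref{lem:match} to $Y$, $B$ and this $\lambda$. It gives a nonzero $\nu'=\omega_\lambda\pm\omega_{\mu'}$ such that $e^{\ii\nu'x}$ is constant on five points of $Y$ and five points of $B$. Two of the points of $Y$ show that $\nu'/\nu$ is rational. Thus $\nu_*$ is an integer multiple of $\nu'$, and $e^{\ii\nu_*x}$ is constant on five points of $B_0$. This is a contradiction.

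For the negative statement, take $p$ with $n_p(X)=\rho(X)$. Then $\cos(2\pi(x-x')/p)$ takes at most $1+\binom{\rho(X)}2$ values. The necessity argument for Theorem~\ref{thm:exact}(a), which does not use the size of $X$, applies with $r=0$ and $k=m$.

(b) Setting $x=y$ in \eqref{eq:per} shows that some $c_\lambda$ is positive. This kernel belongs to $\theta$. Hence $z_\lambda$ is injective on $\{1,\dots,n_0\}$, and $\omega_\lambda<\pi$. There are at most $4m-2$ nonzero numbers $\nu=\omega_\lambda\pm\omega_\mu$ with $\mu\ne\lambda$, and all satisfy $0<|\nu|<2\pi$. Whenever $\nu/2\pi$ is rational, choose a prime $\ell_\nu$ dividing its reduced denominator. Let $P\le N^{4m-2}$ be the product of the distinct chosen primes that are at most $N$. The sets
\[
A=\{P,2P,\dots,NP\},\qquad B=A+1
\]
lie in $\{1,\dots,n_0\}$. Apply Lemma~\ref{lem:match} to them. The resulting $\nu/2\pi$ is rational, and all points of $A'\cup B'$ are congruent modulo $\ell_\nu$. If $\ell_\nu\le N$, this is impossible because the points of $A$ are congruent to $0$ and those of $B$ to $1$. If $\ell_\nu>N$, it is impossible because the points of $A$ are pairwise incongruent.\qed

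\subsection{Proof of Theorem \ref{thm:six}}

As in \citet{kl}, we remove the periodic term by subtracting entries at congruent lags. Translate $X$ so that the two congruent points are $\pm h$, with $h>0$ and $2h\in p\Z$. For every $x\in X$, the matrix $G(\theta)$ determines
\[
K_\theta(x-h)-K_\theta(x+h)=2ae^{-\alpha(x^2+h^2)}\sinh(2\alpha hx).
\]
For $x\ne0$, divide by $x$ and take logarithms. By the product formula for $\sinh$, the result is the value at $v=x^2$ of
\[
\psi_{a,\alpha}(v)=\log(4a\alpha h)-\alpha(v+h^2)+\sum_{j\ge1}\log\Bigl(1+\frac{4\alpha^2h^2v}{\pi^2j^2}\Bigr).
\]
Its second derivative is
\[
\psi_{a,\alpha}''(v)=-\sum_{j\ge1}\Bigl(v+\frac{\pi^2j^2}{4\alpha^2h^2}\Bigr)^{-2},
\]
which is strictly decreasing in $\alpha$. If $\alpha\ne\alpha'$, then $\psi_{a,\alpha}-\psi_{a',\alpha'}$ is strictly convex or strictly concave, and it has at most two positive zeros. Six distinct points give at least three positive values of $x^2$. So $\alpha$ is determined, and then $a$ is. The lag $2h$ now determines $b$, and a lag outside $p\Z$ determines $\beta$.

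If $\sigma_0^2$ is unknown and $n\ge8$, apply the same argument to six points other than $\pm h$. It then uses only off-diagonal entries, and the diagonal determines $\sigma_0^2$. The counterexamples for $n=3,4,5$ are constructed in Section~\ref{sec:five}.\qed

\section{Numerical Examples}\label{sec:ex}

\subsection{Three points}

Let $p=2$ and $X=\{0,1,2\}$, which satisfies the condition of Kim and Lee. At the lags $0,1,2$, a periodic component takes the values $(b,c,b)$, and every pair $b>c>0$ occurs. With the RBF components $256\cdot2^{-t^2}$ and $243\cdot3^{-t^2}$ we have
\[
(256,128,16)+(100,10,100)=(243,81,3)+(113,57,113)=(356,138,116).
\]
So the model is not identifiable.

\subsection{Four and five points}\label{sec:five}

Let $p=4$ and $X=\{0,1,2,3,4\}$, that is, five consecutive quarters. For $0<g<1$ consider the RBF component $k_g(t)=g^{t^2}/(1-g^{16})$. It satisfies
\[
k_g(0)-k_g(4)=1,\qquad k_g(1)-k_g(3)=\frac{g}{1+g^8}.
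\]
The proof in \citet{kl} treats the last function as injective, in the case of the lags $0,q,mp-q,mp$. However, it has a strict maximum at $g_*=7^{-1/8}$. There are therefore $g_1<g_*<g_2$, arbitrarily close to $g_*$, at which it takes equal values. Put $d_t=k_{g_2}(t)-k_{g_1}(t)$. Then $d_0=d_4$ and $d_1=d_3$.

At $g=g_*$, the derivative $\partial_gk_g(t)$ is a positive multiple of $(3t^2+1)g_*^{t^2}$. For $t=0,1,2$ these numbers are $1$, $4\cdot7^{-1/8}$ and $13/\sqrt7$, and
\[
1+13/\sqrt7<6<8\cdot7^{-1/8}.
\]
For $g_1,g_2$ close to $g_*$, it follows that $d_0,d_1,d_2>0$ and $d_0+d_2<2d_1$. The function $d_2-(\gamma+\gamma')d_1+\gamma\gamma'd_0$ is then positive near $(0,0)$ and negative near $(1,1)$. Hence it vanishes at some point with $0<\gamma<\gamma'<1$. This gives real $c,c'$ with $d_t=c\gamma^t+c'(\gamma')^t$ for $t=0,1,2$. They have opposite signs, because
\[
cc'(\gamma-\gamma')^2=d_0d_2-d_1^2<0.
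\]

The periodic kernel with $p=4$ and $e^{-2\beta}=\gamma$ takes the values $(1,\gamma,\gamma^2,\gamma,1)$ at the lags $0,\dots,4$. So at all five lags, $k_{g_2}-k_{g_1}$ equals a difference of two periodic components with positive weights. The model is therefore not identifiable on $X$, nor on its subsets $\{0,1,2,4\}$ and $\{0,1,4\}$. Rescaling gives examples for every $p$.

\subsection{Infinitely many lags}\label{sec:lags}

The function $2K_{period}(t;1,\omega)-K_{period}(t;1/2,\omega)$ equals $1$ at multiples of $p$, and it equals $2e^{-4}-e^{-2}<0$ halfway between them. After any difference of RBF components is added, it still changes sign in every sufficiently distant period. Two models with different trends can thus agree at infinitely many lags. Theorem~\ref{thm:sep} shows that such a set of lags cannot contain all the mutual distances of a large design.

\section{Discussion}\label{sec:disc}

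On every sufficiently large design, noise and RBF trends cannot be confused with seasonal effects. With a single period, identifiability then reduces to the arithmetic conditions of Theorem~\ref{thm:exact}.

Proposition~\ref{prop} applies to other models as well. A product of RBF and periodic kernels is a Gaussian kernel in the concatenated features. Hence every large design identifies the noise variance in any fixed sum of such products. The proposition also covers sums of at most $m$ anisotropic kernels $a\exp(-(x-x')^TH(x-x'))$ on $\R^d$, with distinct positive definite matrices $H$ and unknown noise variance. This model is identifiable whenever every hyperplane contains fewer than $n/M(D)$ design points, where $D=\max(4,2md)$. Indeed, $Y$ then spans $\R^d$ affinely, so each kernel is alone in its group.

Our results concern uniqueness and give no rate of estimation. Apart from those of Theorem~\ref{thm:six}, the thresholds are far beyond practical sample sizes, and we do not claim that they are sharp. In Proposition~\ref{prop}, however, $M(D)$ cannot be replaced by a polynomial. On $X=\{0,1\}^d$, the function $\prod_{j=1}^d(e^{-\|x-x'\|^2}-e^{-j})$ is a combination of Gaussian kernels with total feature dimension $d^2+1$. It vanishes off the diagonal but not on it, although $|X|=2^d$. For one RBF and one periodic kernel we expect the true threshold in Theorem~\ref{thm:exact}(a) to be small. Section~\ref{sec:five} shows that at least six points are needed, and the exact number remains open.

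\end{document}
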